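# BREGMAN ITERATION STOPPED AT THE NOISE LEVEL CAN APPROXIMATE ANY REARRANGEMENT OF A RAMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case behavior of Bregman iteration for total variation denoising on a square, stopped exactly at the noise level. Let the true image be the ramp $g(x,y)=y$, and let $h$ be any image with the same histogram. We construct noise, arbitrarily small in Meyer's $G$-norm but not in $L^2$, for which the stopped iterates are arbitrarily close to $h$ for all sufficiently small step sizes. From the same data, the constrained Rudin–Osher–Fatemi model returns an image close to $g$. Conversely, for every true image of bounded variation, only images with the correct histogram can arise in this way. We deduce that, for each fixed step size and a Baire-generic image of bounded variation, there is noise tending to zero in $L^2$ along which the total variation of the stopped iterates tends to infinity. Thus the factor $\tau>1$ in the discrepancy principle cannot be lowered to $1$, even for denoising.

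**Key words.** Bregman iteration, total variation, discrepancy principle, rearrangements, oscillatory noise

**AMS subject classifications.** 47A52, 49Q20, 65J22, 68U10

**1. Introduction.** This paper asks what the iterative regularization procedure of Osher, Burger, Goldfarb, Xu, and Yin [13] is guaranteed to recover when it is stopped at the noise level. We consider its most basic application:

Given data $f\in L^2(\Omega)$, $\Omega=(-1,1)^2$, and the noise level $\delta=\|f-g\|>0$, approximate the true image $g\in BV(\Omega)$.

Throughout, $\|\cdot\|$ is the $L^2$-norm and $J(u)=|Du|(\Omega)$ is the isotropic total variation. The constrained model of Rudin, Osher, and Fatemi (ROF) [14] is

$$u_{\rm ROF}\in\arg\min\{J(u):\|f-u\|\le\delta\}.$$

It removes oscillatory noise of any amplitude. Following Meyer [11], put $\|p\|_*=\sup\{\langle p,u\rangle:J(u)\le1\}$. Since $J(u_{\rm ROF})\le J(g)$, expanding the constraint gives

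$$\|u_{\rm ROF}-g\|^2\le2\langle f-g,u_{\rm ROF}-g\rangle\le4\|f-g\|_*J(g).\tag{1.1}$$

A general theory of such estimates is developed in [4].

The procedure of [13], now called Bregman iteration, starts from $u_0=p_0=0$ and, for a step size $\lambda>0$, computes

$$u_k=\arg\min_u\Big\{J(u)-\langle p_{k-1},u\rangle+\frac\lambda2\|f-u\|^2\Big\},\qquad p_k=p_{k-1}+\lambda(f-u_k)\in\partial J(u_k).\tag{1.2}$$

Let

$$\bar k=\min\{k\ge1:\|f-u_k\|<\delta\}.$$

We call $u_{\bar k-1}$ and $u_{\bar k}$ the *stopped iterates*. The first is selected by the discrepancy principle [13, (3.15)] with $\tau=1$, and the second is the one used in the experiments of [13].

It is proved in [13] that the Bregman distance $D^{p_k}(g,u_k)=J(g)-\langle p_k,g\rangle$ decreases while the residual exceeds $\delta$. If the squared residual is instead compared with $\tau\delta^2$ for a fixed $\tau>1$, the total variation at the stopping index stays bounded as $\delta\to0$. Error estimates were obtained in [5], and strict convergence and rates under the discrepancy principle in [7, 8], again with $\tau>1$. The authors of [13] remark that $\tau=1$ does not suffice for boundedness, but they give no example. On the basis of experiments, they also report a consistent advantage over the constrained ROF model and suggest that decreasing $\lambda$ does no harm.

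Our main result, Theorem 3.7, characterizes the possible outputs for the ramp $g(x,y)=y$. Let $h$ be any *rearrangement* of $g$, that is, any function with the same distribution of gray values, and let $\varepsilon>0$. We construct $f$ with $\|f-g\|_*\le\varepsilon$ such that, for all sufficiently small $\lambda$, both stopped iterates satisfy

$$\|u_k-h\|\le\varepsilon,\qquad D^{p_k}(g,u_k)\le\varepsilon.$$

For example, $h$ may be the negative $-g$, or any picture with an equalized histogram. By (1.1), the ROF solution for the same data lies within $4\sqrt\varepsilon$ of $g$. We also prove, for every $g\in BV(\Omega)$, that only rearrangements of $g$ can be approximated in this way. For the ramp, then, the histogram is exactly what survives in the worst case.

This has a consequence in the classical regime, where $\lambda$ is fixed and $\delta\to0$. Theorem 3.8 shows that for a generic $g\in BV(\Omega)$ and suitable noise, the stopped iterates have unbounded total variation. The noise in both theorems is designed for the purpose, and we make no claim about random noise.

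We use standard facts about $BV$ from [1]. Let $B=\{p\in L^2(\Omega):\|p\|_*\le1\}$. Then $p\in\partial J(u)$ if and only if $p\in B$ and $\langle p,u\rangle=J(u)$. A vector field is *admissible* if it is Lipschitz on $\overline\Omega$ and its normal component vanishes on $\partial\Omega$. For such a field,

$$\langle-\operatorname{div}z,u\rangle=\int_\Omega z\cdot Du,\qquad \|\operatorname{div}z\|_*\le\sup|z|.$$

We write $e=(0,1)$ and denote the decreasing rearrangement of $u$ by $u^\#$. Recall that $\|u^\#-v^\#\|\le\|u-v\|$.

**2. Using geometry to rearrange a ramp.** In this section $g(x,y)=y$. We deform $g$ into an approximation of $h$ by moving gray value along level lines. The iteration will be able to follow the deformation because of a sign condition: the accumulated flux across a current level line is at least as large as it was at any earlier time.

PROPOSITION 2.1. *Let $h$ be a rearrangement of $g$ and let $\varepsilon>0$. There are a function $U(\theta)$ and a vector field $W(\theta)$, smooth on $[0,1]\times\overline\Omega$, and a smooth vector field $V$ with the following properties.*

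(a) *Each $U(\theta)$ is a rearrangement of $g$. Moreover, $U(0)=g$, $W(0)=0$, and $\|U(1)-h\|<\varepsilon$.*

(b) *$U-g=-\operatorname{div}W$ and $\operatorname{div}V=0$. The first components of $W$ and $V$ vanish for $x=\pm1$. For some $y_0<1$ we have $U=g$, $W=0$, and $V=e$ where $|y|\ge y_0$.*

(c) *$V\cdot\nabla U>0$, $\ \partial_\theta W\cdot\nabla U=0$, and $(W(\theta)-W(\theta'))\cdot\nabla U(\theta)\ge0$ for $\theta'\le\theta$.*

(d) *$|\nabla U|-U_y\le C_0\,W\cdot\nabla U$ for some constant $C_0$.*

The proof has two parts. We first cut $\Omega$ into tubes running from bottom to top, and then tilt the level lines inside each tube.

**2.1. Sorting along tubes.** A *width function* is a smooth $\mu>0$ on $[0,2L]\times[-1,1]$, $L\in\mathbb N$, such that

- $\int_0^{2L}\mu(\alpha,y)\,d\alpha=2$ for all $y$;
- on each interval $[2l,2l+2]$, $\mu(\cdot,y)$ is symmetric about $2l+1$;
- $\mu=1/L$ for $|y|$ near $1$.

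It defines coordinates $(\alpha,y)$ on $\overline\Omega$ through

$$x=-1+\int_0^\alpha\mu(\alpha',y)\,d\alpha'.\tag{2.1}$$

The *tubes* are the sets $\{i<\alpha<i+1\}$. Let $h_\mu$ be the function that, on each tube, depends only on $\alpha$ and has the same distribution as $g$ on that tube. We take it increasing for even $i$ and decreasing for odd $i$.

LEMMA 2.2. *Every rearrangement $h$ of $g$ is an $L^2$-limit of functions $h_\mu$.*

*Proof.* Divide $\Omega$ into $n\times n$ pixels, with rows numbered from the bottom, and sort the pixels by the mean of $h$. Give the first $n$ pixels the label $1$, the next $n$ the label $2$, and so on. On a pixel with label $j$, let $h_n$ be the height of the middle of row $j$.

The function $h_n$ and the pixel average of $h$ are similarly ordered, so their distance equals the distance between their decreasing rearrangements. Both rearrangements tend to $g^\#$. Hence $h_n\to h$.

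Regard a pixel in row $i$ with label $j$ as an arrow $i\to j$. Every row has equally many incoming and outgoing arrows. Therefore the leftmost remaining pixels define a map from the set of nonempty rows to itself. Remove the pixels of one cycle of this map. The degrees stay balanced, so we can repeat until no pixel is left. We obtain cycles numbered $l=0,\dots,L-1$, each a permutation $\pi_l$ of a set $R_l$ of rows. In every row, the pixels were removed from left to right.

For $i\in R_l$, put $\mu_0=1$ on the rectangle

$$\frac{\pi_l(i)-1}{n}<\alpha-2l<\frac{\pi_l(i)}n,\qquad y\text{ in row }i,$$

and on its reflection about $\alpha=2l+1$. Put $\mu_0=0$ elsewhere. With $\mu=\mu_0$, (2.1) maps these two rectangles onto the two halves of the corresponding pixel. In the tube $2l<\alpha<2l+1$, the rectangles are ordered by their labels, and these labels are precisely the elements of $R_l$. So on a pixel with label $j$, the function $h_{\mu_0}$ takes values among the heights of row $j$. Thus $|h_{\mu_0}-h_n|\le1/n$.

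It remains to approximate $\mu_0$ by width functions. Replace the indicators of the $\alpha$-intervals, symmetrically, by smooth bumps of the same integral supported inside them. Interpolate in thin layers between adjacent rows, and to $1/L$ near $y=\pm1$. Finally, take a convex combination with $1/L$, giving the latter a small weight.

In the limit, the $\alpha$-coordinate of each interior point of a half pixel converges. So do the fraction of its tube with smaller $\alpha$-coordinate and the distribution of $y$ on that tube. Convergence of quantiles at continuity points gives $h_\mu\to h_{\mu_0}$ almost everywhere, and hence in $L^2$. ∎

**2.2. Tilting the level lines.** We now prove Proposition 2.1. Fix $\mu$ with $\|h_\mu-h\|<\varepsilon/2$, and put $\eta=\operatorname{artanh}y$. The area element is $\rho\,d\alpha\,d\eta$, where $\rho=\mu/\cosh^2\eta$ is comparable to $e^{-2|\eta|}$.

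*Step 1: The curves.* Let $N$ be large. Choose a smooth, compactly supported $A\ge0$ on $\mathbb R$ with $|A'|\le1/2$ and $A=N^2$ on $[-N,N]$. Next let $0<d<1/N$ be small. Choose a smooth, even, $2$-periodic function $\phi$ that is nonincreasing on $[0,1]$, equals $1$ near $0$ and $0$ near $1$, and satisfies $\phi(\alpha)=(1-\alpha)/N$ on $[d,1-d]$.

For $s\in\mathbb R$ and $\alpha\in[2l,2l+2]$, consider the curve

$$\eta=H(\theta,s,\alpha):=a\,\phi(\alpha)+b\,(1-\phi(\alpha)),\qquad a=s+\theta A(s).$$

We determine $b=b_l(\theta,s)$ by requiring that, in the tube $2l<\alpha<2l+1$, the area below the curve equal the area below $\eta=s$. By symmetry, the same then holds in the next tube.

The area is strictly increasing in $b$, is large enough at $b=s$, and has a limit of size $O(d)$ as $b\to-\infty$. For small $d$ there is therefore a unique solution $b\le s$ for every $s\in\operatorname{supp}A$. For other $s$ we have $b=s$. By the implicit function theorem, $b$ is smooth. Since $H=a$ near the even integers, the pieces of the curve join smoothly.

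With integrals over $(2l,2l+1)$, put

$$P=\int\phi\,\rho(\alpha,H)\,d\alpha,\qquad Q=\int(1-\phi)\rho(\alpha,H)\,d\alpha,\qquad R=\int\rho(\alpha,s)\,d\alpha.$$

Differentiating the area constraint gives

$$Pa_s+Qb_s=R,\qquad Pa_\theta+Qb_\theta=0.\tag{2.2}$$

The density $\rho(\alpha,\eta)$ is comparable to the smaller of its integrals over $(-\infty,\eta)$ and $(\eta,\infty)$. The area constraint therefore implies $P+Q\le CR$, with $C$ depending only on $\mu$. Taking first $N$ large and then $d$ small, we obtain

$$P\le CR/N+d\sup\rho\le R/2\qquad(s\in\operatorname{supp}A).$$

Since $1/2\le a_s\le3/2$, (2.2) gives $b_s>0$. Thus $H_s>0$, and for each $\theta$ the curves foliate $\Omega$.

Define $U=\tanh s$ on the curve with parameter $s$. Then $U_\eta>0$, $U=g$ near $y=\pm1$, and $U$ has the distribution of $g$ on every tube.

For $\theta=1$ and $|s|\le N$ we have $a-b\ge N^2$, so the curve has slope at most $-N$ on $[2l+d,2l+1-d]$. Fix $s$ and let $N\to\infty$. The part of this tube above the curve differs by area $o(1)$ from a set of the form $\{\alpha>\text{const}\}$. Its area does not depend on $N$, so it converges in measure to the part where $h_\mu>\tanh s$. Integrating over the levels and using symmetry, we get $U(1)\to h_\mu$ in $L^1$, and hence in $L^2$. Fix $N$ with $\|U(1)-h\|<\varepsilon$.

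*Step 2: The flux.* Put

$$\chi(\theta,s,\alpha)=\int_0^\alpha\rho(\alpha',H)\,H_\theta\,d\alpha'.$$

By the area constraint, $\chi$ vanishes when $\alpha$ is an integer. Regard $\chi$ and the slope $\sigma=H_\alpha=-U_\alpha/U_\eta$ as functions of $\theta$ and of the point in $\Omega$. Define

$$W(\theta)=\int_0^\theta\chi\,(U_y,-U_x)\,d\vartheta,\qquad V=L^{-1}(-\alpha_y,\alpha_x).$$

For any two functions, $F_xG_y-F_yG_x=\rho^{-1}(F_\alpha G_\eta-F_\eta G_\alpha)$. It follows that

$$V\cdot\nabla U=\frac{U_\eta}{L\rho}>0,\qquad \operatorname{div}\partial_\theta W=\frac{U_\eta}{\rho}(\chi_\alpha+\sigma\chi_\eta)=U_\eta H_\theta=-U_\theta.$$

This proves (a), (b), and the first two assertions of (c).

*Step 3: The signs.* Consider the tube $2l<\alpha<2l+1$. By (2.2),

$$H_\theta=A(s)\Big(\phi-\frac PQ(1-\phi)\Big).$$

The factor in parentheses is nonincreasing in $\alpha$, positive near $2l$, and negative near $2l+1$. Its integral against $\rho(\alpha,H)$ is zero. Hence $\chi=A(s)\chi_1$, where $\chi_1$ is continuous and positive inside the tube. At a fixed point of $\Omega$, (2.2) also gives

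$$\partial_\theta\sigma=H_{\alpha\theta}-\frac{H_{\alpha s}H_\theta}{H_s}=\phi'\,\frac{a_\theta b_s-a_sb_\theta}{H_s}=\phi'\,\frac{A(s)R}{QH_s}\le0.$$

The support of $A$ is compact, and $\phi'$ vanishes near the integers. So $\chi U_\eta\ge-c\,\partial_\theta\sigma$ for some $c>0$. Consequently, for some $c'>0$,

$$\begin{aligned}(W(\theta)-W(\theta'))\cdot\nabla U(\theta)&=\frac{U_\eta(\theta)}\rho\int_{\theta'}^\theta(\chi U_\eta)(\vartheta)\,\big(\sigma(\vartheta)-\sigma(\theta)\big)\,d\vartheta\\&\ge c'\big(\sigma(\theta')-\sigma(\theta)\big)^2.\end{aligned}$$

In the next tube both $\chi$ and $\sigma$ change sign, so the inequality holds there too. This proves (c).

Taking $\theta'=0$ gives $W\cdot\nabla U\ge c'\sigma^2$. Now $U_x=-\sigma U_\eta/\mu$, and $U_y>0$ wherever $\sigma=0$. By compactness, $|\nabla U|+U_y$ has a positive lower bound. Therefore

$$|\nabla U|-U_y=\frac{U_x^2}{|\nabla U|+U_y}\le C\sigma^2,$$

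which proves (d). ∎

**3. Analysis of the stopped iteration.** Write

$$r_k=f-u_k,\qquad\Delta_k=\|r_k\|^2-\delta^2.$$

For any sequence, $[u]_k^l$ denotes the mean of $u_j$ over $k<j\le l$. In sections 3.1 and 3.2, $g\in BV(\Omega)$ and $f\in L^2(\Omega)$ are arbitrary.

**3.1. Monotonicity and stability.** The first lemma lets us pass from information about means to information about single iterates.

LEMMA 3.1. *The iterates* (1.2) *have the following properties.*

(a) *$\|r_k\|$ is nonincreasing, $\langle r_k,u_k\rangle\ge0$, and $\sum_k\langle r_k,u_k\rangle\le\|f\|^2/2$.*

(b) *If $\Phi$ is convex with Lipschitz derivative, then $\int\Phi(u_k)$ is nondecreasing for $k\ge1$. For $1\le j\le k$,*

$$\|u_k^\#-u_j^\#\|^2\le\|u_k\|^2-\|u_j\|^2.$$

(c) *For $0\le k<l$,*

$$\|u_k-[u]_k^l\|^2\le\Delta_k-[\Delta]_k^l,\tag{3.1}$$

$$\|r_l\|\le\|[r]_k^l\|\le\|r_k\|,\qquad\|u_k\|\le\|[u]_k^l\|\le\|u_l\|.\tag{3.2}$$

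*Proof.* Since $p_k$ maximizes $\langle\cdot,u_k\rangle$ over $B$, comparison with $p_{k-1}$ and $p_l$ gives

$$\langle[r]_k^l,u_k\rangle\le0\le\langle r_k,u_k\rangle.\tag{3.3}$$

Hence $\langle r_k,u_k\rangle\le\langle r_k,r_{k-1}-r_k\rangle\le(\|r_{k-1}\|^2-\|r_k\|^2)/2$, which proves (a).

By the coarea formula, $p_k\in\partial J(\Phi'(u_k))$. Therefore

$$\lambda\int\big(\Phi(u_{k+1})-\Phi(u_k)\big)\ge\langle2p_k-p_{k-1}-p_{k+1},\Phi'(u_k)\rangle\ge0.$$

By the Hardy–Littlewood–Pólya theorem (see [6]), these inequalities imply $\int_0^tu_j^\#\le\int_0^tu_k^\#$, with equality at $t=|\Omega|$. As $u_j^\#$ is nonincreasing, $\langle u_k^\#-u_j^\#,u_j^\#\rangle\ge0$. This proves (b).

By (3.3), $\sum_{k<j\le l}\langle r_j,r_k-r_j\rangle\ge0$. Expanding $\|r_j+(r_k-r_j)\|^2$ and applying Jensen's inequality gives (3.1). The same inequality gives $\langle r_i,\sum_{i<j\le l}r_j\rangle\ge(l-i)\|r_l\|^2$ for each $i<l$. Expanding $\|[r]_k^l\|^2$ then yields $\|r_l\|\le\|[r]_k^l\|$. Finally, (3.3) implies $\|u_k\|^2\le\langle[u]_k^l,u_k\rangle$. The other two bounds in (3.2) follow from monotonicity. ∎

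The second lemma shows that it is enough to construct approximate trajectories.

LEMMA 3.2. *Let $q_k\in B$ and $\hat u_k\in BV(\Omega)$, and put*

$$\epsilon_k=\|q_k-q_{k-1}-\lambda(f-\hat u_k)\|,\qquad d_k=J(\hat u_k)-\langle q_k,\hat u_k\rangle.$$

*Then*

$$\|p_n-q_n\|\le\|q_0\|+\sum_{k=1}^n\epsilon_k+\Big(2\lambda\sum_{k=1}^nd_k\Big)^{1/2}.$$

*Proof.* We have $\langle p_k-q_k,\hat u_k-u_k\rangle\le d_k$. Thus $E_k=\|p_k-q_k\|$ satisfies $E_k^2\le(E_{k-1}+\epsilon_k)E_k+\lambda d_k$. Hence $E_k^2\le(E_{k-1}+\epsilon_k)^2+2\lambda d_k$, and the claim follows by induction. ∎

**3.2. Recovery of the histogram.** Expanding squares gives

$$2\langle r_j,g\rangle=\|u_j-g\|^2+\Delta_j+2\langle r_j,u_j\rangle,\tag{3.4}$$

$$\|u_j\|^2+\Delta_j+2\langle r_j,u_j\rangle=\|g\|^2+2\langle f-g,g\rangle.\tag{3.5}$$

The mean of (3.4) over $1\le j\le k$ is $2\langle p_k,g\rangle/(k\lambda)\le2J(g)/(k\lambda)$. In particular, as in [13], $\|r_k\|^2\le\|f-g\|^2+2J(g)/(k\lambda)$ for every $g\in BV(\Omega)$. By density, $u_k\to f$, so $\bar k$ is finite. For bounded $f$, Lemma 3.1(b) with $\Phi(t)=(|t|-\|f\|_\infty)_+^2$ now gives $\|u_k\|_\infty\le\|f\|_\infty$.

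THEOREM 3.3 (arbitrary noise). *For $1\le k<\bar k$,*

$$\|u_k^\#-g^\#\|^2\le\frac{4J(g)}{k\lambda}.$$

*Proof.* Since $\Delta_k\ge0$, (3.5) gives $\|u_k\|^2-\|u_j\|^2\le\Delta_j+2\langle r_j,u_j\rangle$ for $1\le j\le k$. By Lemma 3.1(b) and (3.4),

$$\|u_k^\#-g^\#\|^2\le2\|u_k^\#-u_j^\#\|^2+2\|u_j-g\|^2\le4\langle r_j,g\rangle.$$

Now average over $j$. ∎

COROLLARY 3.4. *Let $\|f-g\|_*\le\varepsilon$ and $\lambda\le1/(8\varepsilon)$. Then either $\|u_{\bar k}-g\|^2\le12\varepsilon J(g)$, or*

$$(\bar k-1)\lambda\ge\frac1{8\varepsilon}\quad\text{and}\quad\|u_{\bar k-1}^\#-g^\#\|^2\le32\varepsilon J(g).$$

*Proof.* Put $t=\bar k\lambda$. If $t\varepsilon>1/4$, Theorem 3.3 gives the second alternative. Otherwise, put $v=u_{\bar k}-g$ and $\Sigma=J(u_{\bar k})+J(g)$. Since $\Delta_{\bar k}<0$, we have $\|v\|^2\le2\langle f-g,v\rangle\le2\varepsilon\Sigma$. Summing (3.4) gives $\lambda\sum_{1\le j<\bar k}\|u_j-g\|^2\le2J(g)$. Hence

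$$\begin{aligned}\Sigma-2J(g)\le\langle p_{\bar k},v\rangle&=t\langle f-g,v\rangle-\lambda\sum_{j=1}^{\bar k}\langle u_j-g,v\rangle\\&\le t\varepsilon\Sigma+J(g)+\frac t2\|v\|^2\le J(g)+\frac\Sigma2.\end{aligned}$$

Thus $\Sigma\le6J(g)$, and the first alternative holds. ∎

**3.3. Construction of the noise.** We return to $g(x,y)=y$, for which $J(g)=4$, and take $U,W,V$ from Proposition 2.1. We first replace the deformation by finitely many stages.

Let $0<w<1-y_0$ be so small that $T:=2/w^2\ge\max(C_0,2)$. Put $S=\{(x,y)\in\overline\Omega:|y|\le1-w\}$. For a large integer $m$, let

$$\theta_j=\frac jm,\quad\kappa_j=\frac{(j+1)K}{m^2}\quad(0\le j\le m),\qquad\theta_{m+1}=1,\quad\kappa_{m+1}=\frac{w^2}2.$$

Write $U_j=U(\theta_j)$ and $\nu_j=\nabla U_j/|\nabla U_j|$. Define admissible fields by

$$Y_j=\begin{cases}e+T\big(W(\theta_j)+\kappa_jV\big)&\text{on }S,\\ (1+T\kappa_j)\,w^{-1}(1-|y|)\,e&\text{off }S.\end{cases}$$

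By Proposition 2.1(c) and Taylor's theorem, $(W(\theta_{j+1})-W(\theta_j))\cdot\nu_j=O(m^{-2})$. Fix $K$ large, independently of $m$. For large $m$, parts (c) and (d) then give, on $S$,

$$Y_j\cdot\nu_j\ge1,\qquad(Y_j-Y_i)\cdot\nu_j\ge0\ \ (i<j),\qquad(Y_{j+1}-Y_j)\cdot\nu_j>0,\qquad Y_0\cdot e>1.\tag{3.6}$$

Let $\bar g$ be $g$ truncated at $\pm(1-w)$. The images that the iteration will visit are

$$v_j:=\bar g-\frac1T\operatorname{div}Y_j=\begin{cases}U_j&\text{on }S,\\ (1-w/2+\kappa_j/w)\operatorname{sgn}y&\text{off }S.\end{cases}$$

Each $v_j$ is a nondecreasing function of $U_j$. As $m\to\infty$, $\|v_m\|^2-\|g\|^2\to-w^3/3$, while $|v_{m+1}|=1$ off $S$. We may therefore fix $m$ so that

$$-w^2<\|v_m\|^2-\|g\|^2<0<\|v_{m+1}\|^2-\|g\|^2\le4w^2.\tag{3.7}$$

Both $v_m$ and $v_{m+1}$ are within $2w^{3/2}$ of $U(1)$.

Partition $(0,1]$ into consecutive half-open intervals $I_0,\dots,I_{m+1}$ whose lengths decrease geometrically. Define $Z(s)$ by $Z(0)=0$ and $Z'=Y_j$ on $I_j$. If the ratio of the lengths is small enough, then

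$$\text{on }S,\ \text{the function }s\mapsto(sY_j-Z(s))\cdot\nu_j\ \text{ is maximal at every }s\in I_j.\tag{3.8}$$

Indeed, by (3.6) it is nondecreasing before $I_j$, constant on $I_j$, and decreasing at a rate bounded away from zero on $I_{j+1}$. The later intervals are too short to make up this loss. In the same way we arrange that, for some $c>0$ and some neighborhood $S'$ of $S$,

$$Z(s)\cdot e\ge(1+c)s\qquad\text{on }S',\quad0\le s\le1.\tag{3.9}$$

All these objects are now fixed. The next lemma places the stages in a short time window after $T$.

LEMMA 3.5. *For each $\gamma\in(0,1)$ there are $f\in L^\infty(\Omega)$, $\omega\in(0,1)$, a continuous piecewise affine path $q:[0,T(1+\omega)]\to B$ with $q(0)=0$, and a piecewise constant path $\hat u(t)\in BV(\Omega)$ with the following properties. Here $q'$ is the left derivative.*

(a) *$\|f-g\|_*\le w^2+\gamma$ and $|\langle f-g,g\rangle|\le\gamma$. For $t\ge T$, $\langle q(t),g\rangle\ge4(1-w)-\gamma$.*

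(b) *For $0<t\le T$, $q'=f-\hat u$ and $q\in\partial J(\hat u)$.*

(c) *For $t=T(1+\omega s)$ with $s\in I_j$,*

$$\|q'-(f-v_j)\|\le\gamma,\qquad\|\hat u-v_j\|\le\gamma,\qquad J(\hat u)-\langle q,\hat u\rangle\le\gamma^2\omega.$$

*Proof. Step 1: An exact trajectory up to time $T$.* Let $g_1(y)$ be the average of $g$ over each of $n$ equal rows, with $n$ large and odd. Let $\beta(t)$ be the least $\beta\ge0$ with $t\int_{-1}^1(g_1-\beta)_+\,dy\le1$. Let $\bar u(t)$ be $g_1$ truncated at $\pm\beta(t)$, and put

$$\psi(t,y)=t\int_y^1(g_1-\bar u(t))\,dy',\qquad\hat u(t)=\partial_t(t\bar u(t)).$$

Then $0\le\psi\le1$, $\psi(t,\pm1)=0$, and $t\bar u(t)$ is continuous and piecewise affine.

While $\beta(t)=0$, we have $\hat u=0$. Afterwards, between breakpoints, $\hat u(t)$ is obtained from $g_1$ by averaging over each of the sets $\{g_1>\beta(t)\}$ and $\{g_1<-\beta(t)\}$. It is nondecreasing in $y$ and jumps only where $\psi(t)=\psi(T)=1$.

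Let $\Lambda$ be the union of the row boundaries on which $\psi(T)=1$. As $n\to\infty$, we have $\beta(T)\to1-w$, $\bar u(T)\to\bar g$ uniformly, and $\|g_1-g\|_*\to0$. Fix $n$ large. In particular, $\Lambda\subset S'$. The function $\psi(t)-\frac tT\psi(T)=t\int_y^1(\bar u(T)-\bar u(t))\,dy'$ is nonnegative and is largest at $y=0$. Hence

$$0\le\psi(t)-\tfrac tT\psi(T)\le1-\tfrac tT\qquad(t\le T).\tag{3.10}$$

Let $z$ be any admissible field with $|z|\le1$ and $z=e$ on $\Lambda$. Define

$$f=\bar u(T)-\tfrac1T\operatorname{div}z,\qquad q(t)=-\operatorname{div}\Big[\big(\psi(t)-\tfrac tT\psi(T)\big)e+\tfrac tTz\Big]=t(f-\bar u(t)).$$

By (3.10), the field in brackets has norm at most $1$. It equals $e$ on the jump set of $\hat u(t)$. This proves (b). Also,

$$f-g=g_1-g-\tfrac1T\operatorname{div}(z-\psi(T)e).$$

So the first two assertions of (a) hold if $n$ is large and $z$ is close to $\psi(T)e$ in $L^1$. We use the remaining freedom in $z$ to produce the later stages.

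*Step 2: Corrugating the level lines.* Choose nondecreasing step functions $\Theta_j$, with finitely many jumps, all in $(-1+w,1-w)$, such that $\|\Theta_j(U_j)-v_j\|<\gamma/2$. The jump set $\Gamma_j$ of $\Theta_j(U_j)$ consists of finitely many disjoint smooth arcs in $S$, joining the vertical sides of $\Omega$. Choose the levels successively, applying Sard's theorem to $U_j$ on the curves already chosen. In this way $\Lambda,\Gamma_0,\dots,\Gamma_{m+1}$ meet pairwise in finitely many points.

On $\Gamma_j$ put $\ell=Y_j\cdot\nu_j\ge1$. We claim that there are smooth diffeomorphisms $\Psi$ of $\overline\Omega$, equal to the identity near $\partial\Omega\cup\Lambda$, for which

$$\sup|\Psi-\mathrm{id}|,\qquad\sup|\det D\Psi-1|,\qquad\sum_j\|\ell'-\ell\|_{L^1(\Gamma_j)}\tag{3.11}$$

are arbitrarily small. Here $\ell'$ is the factor by which $\Psi$ stretches arc length on $\Gamma_j$.

To see this, discard short subarcs around all intersections and endpoints. The remaining arcs have disjoint tubular neighborhoods that meet no other curve. In each of them use arc length $x_1$ and signed distance $x_2$ as coordinates, and set

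$$\Psi(x_1,x_2)=\big(x_1,\ x_2+\epsilon\,a_1(x_1)\,a_2(x_2)\,a_3(x_1/\epsilon)\big).$$

Here $a_1$ is a smooth, compactly supported $L^1$-approximation of $\sqrt{\ell^2-1}$, and $a_2$ is a smooth cutoff with $a_2(0)=1$. The function $a_3$ is smooth and periodic, with $|a_3'|\le1$ and equality outside a small fraction of a period. For small $\epsilon$ this defines a diffeomorphism with Jacobian $1+O(\epsilon)$ and $\ell'=\sqrt{1+a_1^2(a_3')^2}+O(\epsilon)$. The claim follows.

Put $\hat v_j=\Theta_j(U_j)\circ\Psi^{-1}$, and let $\hat\nu_j$ be the normalized gradient of $U_j\circ\Psi^{-1}$. Transport the fields by the Piola transform,

$$\hat Y_j=\Big(\frac{D\Psi\,Y_j}{\det D\Psi}\Big)\circ\Psi^{-1},\qquad\operatorname{div}\hat Y_j=\Big(\frac{\operatorname{div}Y_j}{\det D\Psi}\Big)\circ\Psi^{-1},$$

and define $\hat Z(s)$ from $Z(s)$ in the same way. These fields are admissible. With $n$ large and (3.11) small,

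$$\|\hat v_j-v_j\|\le\gamma,\qquad\|\bar u(T)-T^{-1}\operatorname{div}\hat Y_j-v_j\|\le\gamma.\tag{3.12}$$

Define Lipschitz functions on $\overline\Omega$ by

$$M_j(s)=s-\hat Z(s)\cdot\hat\nu_j,\qquad\overline M_j=\max_{0\le s\le1}M_j(s).$$

The Piola transform preserves the flux through every arc. Hence on $\Gamma_j$,

$$\ell'\,\big(M_j(s)\circ\Psi\big)=s(\ell'-\ell)+(sY_j-Z(s))\cdot\nu_j.$$

By (3.8), and with (3.11) small enough, it follows that

$$\int\big(\overline M_j-M_j(s)\big)\,|D\hat v_j|\le\int|\ell'-\ell|\,|D\Theta_j(U_j)|\le\frac{\gamma^2}4\qquad(s\in I_j).\tag{3.13}$$

Fix such a $\Psi$.

*Step 3: The field $z$.* Call a vector $X$ *feasible* at a point if

$$|X+\omega(sX-\hat Z(s))|\le1\qquad\text{for all }s\in[0,1].$$

The feasible vectors form a convex subset of the unit disc. We exhibit fields that are feasible everywhere when $\omega$ is small.

First, let $z^0=(1-\epsilon'\operatorname{dist}(\cdot,\Lambda))\,\psi(T)e$, with $\epsilon'>0$ small and fixed. Outside any neighborhood of $\Lambda$, $|z^0|$ is bounded away from $1$. Near $\Lambda$ we have $\hat Z=Z$, and (3.9) gives

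$$|z^0+\omega(sz^0-\hat Z(s))|^2\le1-c\omega s+O(\omega^2s^2).$$

So $z^0$ is feasible for small $\omega$.

Second, let $X_j=(1-\omega\overline M_j-\omega^{3/2})\hat\nu_j$. Both the norm of $X_j+\omega(sX_j-\hat Z(s))$ and its component along $\hat\nu_j$ have the uniform expansion

$$1-\omega\big(\overline M_j-M_j(s)\big)-\omega^{3/2}+O(\omega^2).\tag{3.14}$$

So $X_j$ is also feasible for small $\omega$.

Fix a small $\omega$. The curves $\Psi(\Gamma_j)$ meet each other, $\Lambda$, and $\partial\Omega$ in finitely many points. We can therefore choose smooth cutoffs $0\le\varphi_j\le1$ with disjoint compact supports in $\Omega\setminus\Lambda$, of arbitrarily small area, such that $\int(1-\varphi_j)|D\hat v_j|\le\gamma^2\omega/4$. Set

$$z=\Big(1-\sum_j\varphi_j\Big)z^0+\sum_j\varphi_jX_j.$$

This field is admissible and feasible, equals $e$ on $\Lambda$, and is close to $\psi(T)e$ in $L^1$. We use it in Step 1. For $t=T(1+\omega s)$ with $s\in I_j$, define

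$$q(t)=-\operatorname{div}\big[z+\omega(sz-\hat Z(s))\big]\in B,\qquad\hat u(t)=\hat v_j.$$

Then $q'=f-(\bar u(T)-T^{-1}\operatorname{div}\hat Y_j)$, so (3.12) gives the first two bounds in (c). By (3.13) and (3.14),

$$J(\hat v_j)-\langle q(t),\hat v_j\rangle\le\frac{\gamma^2\omega}4+O(\omega^{3/2})+2\int(1-\varphi_j)|D\hat v_j|\le\gamma^2\omega$$

if $\omega$ was chosen small enough. The constant in the $O$-term does not depend on the cutoffs.

Finally, for $t\ge T$, $\langle q(t),g\rangle$ is as close as we wish to $\int_\Omega\psi(T)$. The lower limit of this integral as $n\to\infty$ is at least $4(1-w)$. This completes (a). ∎

**3.4. The attainable images.** We now transfer the construction to the exact iterates.

PROPOSITION 3.6. *Let $h$ be a rearrangement of $g(x,y)=y$ and let $\varepsilon>0$. There are $f\in L^\infty(\Omega)$ with $\|f-g\|_*\le\varepsilon$, times $0<t_0<t_1<t_2<t_3$, and $c_0>0$ such that, for all sufficiently small $\lambda$,*

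(a) *$\Delta_k\ge c_0$ if $k\lambda\le t_1$, and $\Delta_k\le-c_0$ if $k\lambda\ge t_2$;*

(b) *$\|u_k-h\|\le\varepsilon$, $|\Delta_k|\le\varepsilon^2$, and $D^{p_k}(g,u_k)\le\varepsilon$ if $t_0\le k\lambda\le t_3$.*

*Proof.* Apply Proposition 2.1 with $\varepsilon/2$, and carry out section 3.3 with $w\le\varepsilon/20$. Use Lemma 3.2 with $q_k=q(k\lambda)$ and $\hat u_k=\hat u(k\lambda)$. The finitely many steps containing a breakpoint contribute $O(\lambda)$. Hence

$$\limsup_{\lambda\to0}\ \max_{k\lambda\le T(1+\omega)}\|p_k-q(k\lambda)\|\le2\gamma T\omega+(2T\gamma^2\omega^2)^{1/2}\le4\gamma T\omega.\tag{3.15}$$

Below, $o(1)$ denotes a quantity that vanishes when we take first the upper limit of its size as $\lambda\to0$ and then let $\gamma\to0$. Put $k(s)=\lfloor T(1+\omega s)/\lambda\rfloor$.

For fixed $s<s'$ in $I_j$, difference quotients in (3.15) give $[u]_{k(s)}^{k(s')}=v_j+o(1)$. By (3.2), $\|u_{k(s)}\|=\|v_j\|+o(1)$ for every interior point $s$ of $I_j$. By Lemma 3.1(a), the mean of $\langle r_k,u_k\rangle$ over any such range tends to zero with $\lambda$. Average (3.5) over ranges on either side of $k(s)$, and use the monotonicity of $\Delta_k$ and $\|u_k\|$. This gives

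$$\Delta_{k(s)}=\|g\|^2-\|v_j\|^2+o(1).$$

Choose interior points $s_0<s_1$ of $I_m$ and $s_2<s_3<s_4$ of $I_{m+1}$. Put $t_i=T(1+\omega s_i)$ and $l=k(s_4)$. For small $\gamma$, (3.7) gives (a) and the bound on $|\Delta_k|$.

Let $t_0\le k\lambda\le t_3$. By (3.1) and (3.7), $\|u_k-[u]_k^l\|^2\le5w^2+o(1)$. By (3.15), $[u]_k^l$ is within $o(1)$ of a convex combination of $v_m$ and $v_{m+1}$, uniformly in $k$. Thus

$$\|u_k-h\|\le\sqrt5\,w+2w^{3/2}+\varepsilon/2+o(1).$$

Lemma 3.5(a) and (3.15) also give $D^{p_k}(g,u_k)\le4w+o(1)$. Fixing $\gamma$ small proves (b). ∎

THEOREM 3.7 (attainable images). *Let $g(x,y)=y$ and $h\in L^2(\Omega)$. The following are equivalent.*

(i) *$h$ is a rearrangement of $g$.*

(ii) *For every $\varepsilon>0$ there is $f\in L^\infty(\Omega)$ with $0<\|f-g\|_*\le\varepsilon$ such that, for all sufficiently small $\lambda$, both stopped iterates satisfy $\|u_k-h\|\le\varepsilon$ and $D^{p_k}(g,u_k)\le\varepsilon$.*

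(iii) *For every $\varepsilon>0$ there are $f\in L^2(\Omega)$ with $0<\|f-g\|_*\le\varepsilon$ and $\lambda\in(0,1]$ such that both stopped iterates satisfy $\|u_k-h\|\le\varepsilon$.*

*The implication* (iii)⇒(i) *holds for every $g\in BV(\Omega)$.*

*Proof.* Proposition 3.6(a) gives $\bar k\lambda>t_1$ and $(\bar k-1)\lambda<t_2$. For small $\lambda$, part (b) therefore applies to both stopped iterates. Thus (i) implies (ii), which clearly implies (iii). Under (iii), Corollary 3.4 gives $\|h^\#-g^\#\|\le\varepsilon+\sqrt{32\varepsilon J(g)}$ for every $\varepsilon\le1/8$. So $h^\#=g^\#$. ∎

**3.5. Failure of semiconvergence for $\tau=1$.** The data in Proposition 3.6 work for all small $\lambda$. We can therefore rescale them to a prescribed step size, and this makes the noise small in $L^2$.

THEOREM 3.8 (vanishing noise). *Fix $\lambda>0$. There is a dense $G_\delta$ subset of the Banach space $BV(\Omega)$ such that every true image $G$ in it has the following property. There are data $F_n\ne G$ with $\|F_n-G\|\to0$ for which the total variation of both stopped iterates, with $\delta=\|F_n-G\|$, tends to infinity.*

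*Proof.* Denote the iterates for data $F$ and step size $\lambda$ by $\tilde u_k,\tilde p_k,\tilde r_k$. Let $O_M$ be the set of $G\in BV(\Omega)$ for which there are $F\in L^2(\Omega)$ and indices $i<l$ with

$$\|F-G\|<1/M,\qquad\|\tilde r_i\|>\|F-G\|>\|\tilde r_l\|,\qquad J(\tilde u_k)>M\quad(i\le k\le l).\tag{3.16}$$

Both stopped iterates then have indices in $[i,l]$. Since $BV(\Omega)$ embeds in $L^2(\Omega)$, the set $O_M$ is open. By Baire's theorem, it suffices to prove that it is dense.

Let $G_0\in BV(\Omega)$ and $a>0$. The ramp $g$ has rearrangements of arbitrarily large variation. Choose one, $h$, and $\pi\in B$ with $a\langle\pi,h\rangle>M+2$. Apply Proposition 3.6 with $\varepsilon$ so small that $3a\varepsilon\|\pi\|<1$.

Given $\gamma\in(0,1)$, choose an open square $Q$ of side $2\varrho$ with $\overline Q\subset\Omega$ and $|DG_0|(\overline Q)<\gamma$. There is a smooth field $\zeta$, compactly supported in $\Omega\setminus\overline Q$, with $|\zeta|\le1$, such that $q^0=-\operatorname{div}\zeta$ satisfies $\langle q^0,G_0\rangle>J(G_0)-\gamma$.

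Divide $Q$ into $N^2$ equal squares. For a function $v$ on $\Omega$, let $Ev$ consist of a rescaled copy of $av/(N\varrho)$ on each square, adjacent copies being mirror images. Put $Ev=0$ off $Q$, and let $\hat E=(N^2/a)E$. By scaling, for $p\in B$,

$$\|Ev\|=\frac aN\|v\|,\qquad J(Ev)\le aJ(v)+\frac{8a}N\|v\|_\infty,$$

$$\langle\hat Ep,Ev\rangle=a\langle p,v\rangle,\qquad|\langle\hat Ep,u\rangle|\le|Du|(Q).$$

Put $G=G_0+Eg$ and $F=G_0+Ef$. For large $N$ we have $\|G-G_0\|_{BV}\le5a$ and $\|F-G\|=a\|f-g\|/N<1/M$.

Let $u_k,p_k,r_k$ be the iterates for $f$ with step size $\lambda'=a\lambda/N^2$. Apply Lemma 3.2 to the data $F$, with

$$q_k=q^0+\hat Ep_k\in B,\qquad\hat u_k=G_0+Eu_k.$$

Here $\epsilon_k=0$ and $d_k\le2\gamma+8a\|f\|_\infty/N\le3\gamma$ for large $N$. Hence

$$\|\tilde p_k-\hat Ep_k\|\le2\|q^0\|+N(6\gamma t_3/a)^{1/2}\qquad(k\lambda'\le t_3).$$

Let $4b=\min(t_1-t_0,t_3-t_2)$ and $n=\lfloor b/\lambda'\rfloor$. From now on, $o(1)$ refers to $N\to\infty$ followed by $\gamma\to0$. Taking difference quotients gives, uniformly for $(k+n)\lambda'\le t_3$,

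$$\frac Na\big\|[\tilde r]_k^{k+n}-E[r]_k^{k+n}\big\|=o(1).\tag{3.17}$$

If also $k\ge n$, applying (3.2) to both iterations yields

$$\|r_{k+n}\|-o(1)\le\frac Na\|\tilde r_k\|\le\|r_{k-n}\|+o(1).\tag{3.18}$$

Take $i=\lfloor(t_1-b)/\lambda'\rfloor$ and $l=\lceil(t_2+b)/\lambda'\rceil$. For small $\gamma$ and large $N$, Proposition 3.6(a) and (3.18) give the residual inequalities in (3.16). For $i\le k\le l$, (3.1), (3.18), and Proposition 3.6(b) give

$$\frac{N^2}{a^2}\big\|\tilde u_k-[\tilde u]_k^{k+n}\big\|^2\le\|r_{k-n}\|^2-\|r_{k+2n}\|^2+o(1)\le2\varepsilon^2+o(1).$$

Together with (3.17) and $\|[u]_k^{k+n}-h\|\le\varepsilon$, this implies $\|\tilde u_k-G_0-Eh\|\le3a\varepsilon/N$. Therefore

$$J(\tilde u_k)\ge\langle\hat E\pi,\tilde u_k\rangle\ge a\langle\pi,h\rangle-\gamma-3a\varepsilon\|\pi\|>M.$$

So $G\in O_M$. Since $a$ was arbitrary, $O_M$ is dense. ∎

In particular, these stopped iterates have no weak-* convergent subsequence in $BV(\Omega)$. The conclusion of [13, Theorem 3.6] is thus false for $\tau=1$, already for denoising.

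**3.6. Scope of the results.** Two features of Theorem 3.7 are unavoidable when $h\ne g$. The noise cannot be small in $L^2$, because $\|u_{\bar k}-g\|<2\delta$. Also, the number of steps must be very large.

To see the latter, fix $1\le k<\bar k$, and put $m_n=[u]_{k-n}^k$ and $b_n=[\Delta]_{k-n}^k$. By (3.1) and (3.4),

$$\|m_{n+1}-m_n\|^2\le\frac{b_{n+1}-b_n}{n+1},\qquad\|m_k-g\|^2+b_k\le\frac{2J(g)}{k\lambda}.\tag{3.19}$$

Summing the increments and applying the Cauchy–Schwarz inequality gives

$$\|u_k-g\|^2\le\frac{2(1+\log k)J(g)}{k\lambda}.$$

By Corollary 3.4, both stopped iterates can stay a fixed distance from $g$ only if $\bar k$ grows at least exponentially in $1/\|f-g\|_*$. Our examples therefore do not conflict with the favorable experiments in [13]. The second inequality in (3.19) also suggests a remedy: in the examples of Proposition 3.6, the mean of the iterates before $\bar k$ is close to $g$.

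We have proved that all rearrangements are attainable only for the ramp. Which rearrangements are attainable for a general image remains open.

**3.7. Related work.** The closest positive results are those of Frick, Lorenz, and Resmerita [8] and Frick and Grasmair [7]. They treat general convex functionals and linear operators under the assumption $\tau>1$. The limit $\lambda\to0$ leads to the inverse scale space flow of [2, 3].

For linear methods, the critical level of the discrepancy was studied by Vainikko [17]. When $J$ is a squared Hilbert space norm, the decrease of the Bregman distance itself bounds $J(u_k)$ for $k<\bar k$. Theorems 3.7 and 3.8 show how much weaker this decrease is for total variation.

Several of our tools come from elsewhere. Lemma 3.1(a) is contained in [13, (3.7)], and the first inequality in (3.2) also follows from Güler's estimate for proximal point methods [9]. The identity behind (3.4) is used for early-stopped mirror descent in [18]. The argument with suffix means in section 3.6 follows Shamir and Zhang [15]. The removal of cycles in Lemma 2.2 is modeled on Gale's top trading cycles procedure [16], and lengthening curves by corrugation is in the spirit of Nash [12].

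The principle that many small projections can turn a vector with almost no loss of norm is classical; see [10] for a striking use of it. There the subspaces can be chosen freely. Here the functional is the isotropic total variation and the operator is the identity, so the whole deformation has to be encoded in the noise.
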